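\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{hs}{Helffer--Sj\"ostrand Formula}
\def\id{\perp\!\!\!\perp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}\left(#1\right)}

\begin{document}

\begin{center}
{\LARGE Conditional Independence in Gaussian Copula\\[4pt] Models for Mixed Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Gaussian copulas are a standard model for mixed discrete and continuous data, and the zeros of the inverse copula correlation matrix are routinely reported as a graph. Murray, Dunson, Carin and Lucas showed that one discrete conditioning variable can destroy the conditional independence that such a zero suggests. We determine how far this phenomenon extends. Suppose that each margin is continuous or discrete, and that the latent Gaussian vector is nonsingular and faithful to a connected graph. We prove that a conditional independence statement involving at least one continuous variable holds if and only if the \emph{continuous} conditioning variables alone separate its two sides. The result holds for every such correlation matrix and every choice of nondegenerate margins, with any number of binary, ordinal or count variables, and it covers the dependence between two binary variables. It therefore identifies the Markov graph of the observed data. Examples show that it fails when the statement contains no continuous variable. We also give two criteria that do not require faithfulness, and the best possible bound on conditional correlation in terms of graph distance and the latent condition number.
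\end{abstract}

\section{Introduction}

Conditional independence graphs are among the most common summaries of multivariate data in the social and biological sciences. When the measurements are on mixed scales, such graphs are often obtained from the Gaussian copula model
\begin{equation}
\bm Z\sim N(\bm 0,\bm C),\qquad Y_j=F_j^{-1}(\Phi(Z_j)),\quad 1\le j\le p,\label{eq:model}
\end{equation}
where $\bm C$ is a correlation matrix, $F_1,\dots,F_p$ are the marginal cdfs, and only $\bm Y$ is observed. The \emph{latent graph} $\G$ joins $j$ and $j'$ when the entry $r_{jj'}$ of $\bm R=\bm C^{-1}$ is nonzero. Many methods are available for inference on $\bm R$ or $\G$ from mixed data \citep{pitt,hoff,dobra,fan,gobler}.

If every margin is continuous, $\bm Y$ and $\bm Z$ have the same conditional independences. \citet[Section 2 and supplement]{murray} pointed out that discreteness changes this. When $p=3$, $Y_3$ is discrete, $r_{12}=0$ and $c_{13}c_{23}\ne0$, they proved that $Y_1$ and $Y_2$ are dependent given $Y_3$. They extended this to additional continuous conditioning variables and urged care in interpreting sparsity priors on $\bm R$. Their argument rests on the fact that two strictly monotone functions of a single variable are correlated. With two discrete conditioning variables, or with $r_{12}\neq 0$, contributions of opposite sign can cancel. Exact cancellation does occur (Section \ref{sec:examples}), so it is not evident which conditional independences the observed data have.

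We show that a single continuous variable prevents all such cancellations. Assume that each margin is continuous or discrete, that $\bm C$ is nonsingular, and that $\bm Z$ is faithful to a connected graph $\G$. If some variable in the statement $\bm Y_A\id\bm Y_B\mid\bm Y_S$ is continuous, then the statement holds exactly when the continuous members of $S$ separate $A$ from $B$ in $\G$. The discrete members of $S$ play no part, however many there are and however finely they are measured. There is no further exceptional set of correlations or cutpoints. We then ask how strong the dependence can be, and find its exact worst case for a given graph distance and condition number.

Section \ref{sec:main} states the characterization and relates it to earlier work. Section \ref{sec:size} gives the bound on the strength of dependence. Section \ref{sec:examples} contains examples marking the limits of both results, and Section \ref{sec:disc} is a discussion. Proofs are collected in the appendices.

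\section{Conditional independence of the observed variables}\label{sec:main}

Throughout, $\bm C$ is positive definite, and each $F_j$ is either continuous or discrete. By \emph{discrete} we mean purely atomic, with at least two and possibly infinitely many atoms. A continuous $Y_j$ determines $Z_j$, while a value of a discrete $Y_j$ confines $Z_j$ to an interval. For a conditioning set $S$ we write $S=K\cup D$, where $K$ indexes its continuous variables and $D$ its discrete variables.

Recall that $\bm Z$ is \emph{faithful} to $\G$ if $Z_a\id Z_b\mid \bm Z_T$ holds only when $T$ separates $a$ from $b$ in $\G$. This is a condition on $\bm C$ alone. It holds for almost every $\bm C$ with a given graph \citep[cf.][]{lnenicka}, and whenever the off-diagonal entries of $\bm R$ are nonpositive \citep{fallat}.

\begin{thm}\label{thm:main}
Suppose that $\G$ is connected and $\bm Z$ is faithful to $\G$. Let $A,B,S$ be disjoint index sets with $A$ and $B$ nonempty, and suppose that $A\cup B\cup S$ contains at least one continuous variable. Then
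\[
\bm Y_A\id\bm Y_B\mid\bm Y_S\quad\Longleftrightarrow\quad K\text{ separates $A$ from $B$ in }\G .
\]
\end{thm}

Appendix \ref{app:main} gives the proof. If $\G$ is disconnected, its components are independent and the theorem can be applied to each in turn. Neither of the other two hypotheses can be removed. When all margins are continuous the conclusion is faithfulness itself, and Section \ref{sec:ex1} gives a faithful counterexample with no continuous variable.

\subsection{The Markov graph of the data}

The Markov graph of $\bm Y$ joins $a$ and $b$ unless $Y_a$ and $Y_b$ are independent given all the other observed variables.

\begin{cor}\label{cor:graph}
Suppose that $\G$ is connected, $\bm Z$ is faithful to $\G$, and at least one margin is continuous. Then $a$ and $b$ are adjacent in the Markov graph of $\bm Y$ if and only if $\G$ contains a path from $a$ to $b$ all of whose interior vertices, if any, are discrete. In particular, the Markov graph of $\bm Y$ equals $\G$ if and only if the neighbors in $\G$ of each discrete variable form a clique.
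\end{cor}

The first assertion is Theorem \ref{thm:main} with $S=\{1,\dots,p\}\setminus\{a,b\}$. For the second, two nonadjacent neighbors of a discrete variable produce a new edge. If there is no such pair, any path with a discrete interior vertex can be shortened by skipping that vertex, so no new edge appears.

Thus, under these assumptions, every latent edge survives discretization. Each connected cluster of discrete variables, together with its neighbors, becomes a clique. The graph depends on the margins only through which of them are discrete.

\subsection{Criteria without faithfulness}

Theorem \ref{thm:main} builds on two results that hold for any positive definite $\bm C$. The first is a complete answer when one of the two variables being compared is continuous.

\begin{thm}\label{thm:cont}
Let $a,b\notin S$ be distinct and let $Y_a$ be continuous. Form the graph on $\{a,b\}\cup D$ that joins $j$ and $j'$ when $\Cov(Z_j,Z_{j'}\mid\bm Z_K)\neq0$. Then $Y_a\id Y_b\mid\bm Y_S$ if and only if $a$ and $b$ lie in different components of this graph.
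\end{thm}

The second allows both variables to be binary.

\begin{thm}\label{thm:bin}
Let $a,b\notin S$ be distinct and let $K$ be nonempty. Suppose that none of the statements
\begin{equation}
\begin{gathered}
Z_a\id Z_b\mid\bm Z_K,\qquad Z_a\id\bm Z_K,\qquad Z_b\id \bm Z_K,\\
Z_a\id\bm Z_K\mid Z_b,\qquad Z_b\id\bm Z_K\mid Z_a
\end{gathered}\label{eq:five}
\end{equation}
holds. Then $Y_a$ and $Y_b$ are dependent given $\bm Y_S$.
\end{thm}

These are proved in Appendices \ref{app:cont} and \ref{app:bin}. The hypothesis of Theorem \ref{thm:bin} does not mention $D$. In a copula factor model it involves only the loadings of $a$, $b$ and the variables in $K$. Once it holds, no collection of further discrete items can account for the dependence between $Y_a$ and $Y_b$, whatever their loadings and cutpoints.

The proofs view each cell probability as a function of a continuous variable $x$. Conditional independence is then a linear or quadratic identity among these functions. Their derivatives are sums of Gaussian densities multiplied by conditional cell probabilities, and we show that extracting the coefficient of any one density obeys the product rule. This produces new identities, in which selected latent variables are fixed at their cutpoints. Letting $x\to\infty$, and moving the cell with $x$, isolates a term that nothing else can cancel.

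\subsection{Relationship to earlier results}

The closest result is that of \citet{murray} described above, a trivariate version of which also appears in \citet[Theorem 2.1]{sun}. Both assume a latent conditional independence and a single discrete conditioning variable. \citet{slud} proved that clipping a dependent stationary Gaussian sequence never gives a Markov chain of finite order. That result rules out an infinite family of statements holding jointly, whereas ours decide individual statements. \citet{levine} characterize the independence of two complementary subvectors of a truncated normal vector. In our problem the truncated coordinates $\bm Z_D$ are integrated out, and this integration is what allows cancellation.

The algebraic tool in our proofs is the linear independence of iterated integrals \citep{chen}. We use the argument of \citet{deneufchatel}, specialized to Gaussian densities in Lemma \ref{lem:der}.

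\section{Strength of the Conditional Dependence}\label{sec:size}

A missing latent edge still constrains the data. Let $T_d$ be the Chebyshev polynomial of degree $d$, so that $T_d(\cos\theta)=\cos d\theta$.

\begin{thm}\label{thm:cheb}
Suppose that $\bm C$ is the correlation matrix of a covariance matrix $\bm\Omega$ with condition number at most $\kappa$, where $\kappa>1$. Let $A,B,S$ be disjoint, and suppose that every path in $\G$ from $A$ to $B$ that avoids $K$ has at least $d\geq1$ edges. Then for almost every value of $\bm Y_S$, and all $f,g$ with finite positive conditional variances,
\begin{equation}
\bigl|\Corr\bigl(f(\bm Y_A),g(\bm Y_B)\mid\bm Y_S\bigr)\bigr|\le 1\Big/T_d\left(\frac{\kappa+1}{\kappa-1}\right).\label{eq:cheb}
\end{equation}
For every $\kappa$ and $d$ the constant is the best possible.
\end{thm}

The bound is proved in Appendix \ref{app:cheb}, and Section \ref{sec:ex3} shows that it is sharp. It requires neither faithfulness nor a continuous variable, and it does not depend on $p$ or on the margins. A single zero $r_{ab}=0$ corresponds to $d=2$, where the bound is $(\kappa-1)^2/(\kappa^2+6\kappa+1)$. This equals $1/7$ at $\kappa=3$ and already exceeds $1/2$ at $\kappa=10$.

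For Gaussian data and $d=1$, \eqref{eq:cheb} is the classical bound on canonical correlations \citep{eaton}. The proof combines the covariance formula of \citet{helffer} with the polynomial approximation method of \citet{demko} for inverses of banded matrices.

\section{Examples}\label{sec:examples}

In the first two examples every variable is binary, with $Y_j=\ind{Z_j>0}$.

\subsection{A latent edge can vanish in binary data}\label{sec:ex1}

Let $p=3$ and $0<\theta<1/2$, and take
\[
c_{13}=c_{23}=\cos(\pi\theta),\qquad c_{12}=\cos\{2\pi\theta(1-\theta)\}.
\]
The three angles satisfy the strict triangle inequalities and have sum less than $2\pi$, so $\bm C$ is positive definite. The law of $\bm Y$ is invariant under flipping all three variables. It is therefore determined by the probabilities $\Pr(Y_j\ne Y_{j'})=\arccos(c_{jj'})/\pi$, which are $\theta$, $\theta$ and $2\theta(1-\theta)$. The same values arise when $Y_1$ and $Y_2$ are copies of a fair coin $Y_3$, flipped independently with probability $\theta$. Hence $Y_1\id Y_2\mid Y_3$.

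At $\theta=1/4$ no correlation or partial correlation vanishes, so $\bm Z$ is faithful to the complete graph. Thus Theorem \ref{thm:main} and Corollary \ref{cor:graph} fail without a continuous variable. The lost edge can be as strong as we like: as $\theta\to0$, the latent partial correlation $(c_{12}-c_{13}^2)/(1-c_{13}^2)$ tends to $-1$.

\subsection{Two discrete conditioning variables can cancel}

Let $\eta_1,\eta_2,\epsilon_1,\epsilon_2$ be independent $N(0,1/2)$ variables and put
\[
Z_1=\eta_1+\epsilon_1,\quad Z_2=\eta_2+\epsilon_2,\quad Z_3=\eta_1+\eta_2,\quad Z_4=\eta_1-\eta_2 .
\]
Then $r_{12}=0$, while each of $Z_1,Z_2$ has correlation $\pm1/2$ with each of $Z_3,Z_4$. Changing the sign of $(\eta_2,\epsilon_2)$ fixes $Y_1$, flips $Y_2$, and preserves each of the two cells with $Y_3=Y_4$. In these cells $Y_2$ is therefore a fair coin independent of $Y_1$. Changing the sign of $(\eta_1,\epsilon_1)$ gives the same conclusion, with $Y_1$ and $Y_2$ exchanged, in the two cells with $Y_3\neq Y_4$. Hence $Y_1\id Y_2\mid(Y_3,Y_4)$.

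So the result of \citet{murray} does not extend to two discrete conditioning variables without an additional hypothesis. By Theorem \ref{thm:cont}, the independence is lost as soon as $Y_1$ is recorded on a continuous scale.

\subsection{Sharpness of Theorem \ref{thm:cheb}}\label{sec:ex3}

Let $\bm M$ be the transition matrix of simple random walk on the path $0,1,\dots,d$, with $m_{01}=m_{d,d-1}=1$. Put $\bm N=\diag(1,2,\dots,2,1)$, $\gamma=(\kappa+1)/(\kappa-1)$ and
\[
\bm\Omega^{-1}=\bm N^{1/2}(\gamma\bm I-\bm M)\bm N^{-1/2}.
\]
This matrix is symmetric with extreme eigenvalues $\gamma\pm1$. Its condition number is $\kappa$, and $\G$ is the path. By the Chebyshev recurrence, the vector $(T_j(\gamma))_{j=0}^d$ is annihilated by all rows of $\gamma\bm I-\bm M$ except the last. It is thus proportional to the last column of $(\gamma\bm I-\bm M)^{-1}$. Since $\omega_{00}=\omega_{dd}$ by symmetry, $c_{0d}=\omega_{0d}/\omega_{dd}=1/T_d(\gamma)$.

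Observe $Y_0=Z_0$, $Y_d=Z_d$, and $Y_j=\ind{Z_j>t}$ for $0<j<d$. As $t\to\infty$, the event that all the binary variables vanish has probability tending to one. The correlation of $Y_0$ and $Y_d$ given this event therefore tends to $1/T_d(\gamma)$.

\section{Discussion}\label{sec:disc}

For a faithful model with a connected latent graph and at least one continuous margin, Corollary \ref{cor:graph} converts the latent graph into the exact Markov graph of the data. It can be applied to each posterior draw of $\G$ that meets these conditions, with no integration and no knowledge of the cutpoints. It also says when a latent graph may be read directly on the observed scale: the neighbors of each discrete variable must form a clique. Theorem \ref{thm:cheb} bounds the conditional correlation that is overlooked otherwise.

We have not treated margins with both atoms and a continuous part, such as zero-inflated measurements. One case also remains open for unfaithful $\bm C$. When $Y_a$ and $Y_b$ are both discrete, Theorem \ref{thm:bin} gives only a sufficient condition for dependence. We do not know whether the criterion of Theorem \ref{thm:cont} remains valid whenever some latent variable in the component of $a$ is correlated with $\bm Z_K$.

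\appendix

\section{Preliminary Results}\label{app:prelim}

\subsection{Derivations}

Call an affine function $\ell(x)$ with positive slope a \emph{label}, and write $\Phi_\ell(x)=\Phi(\ell(x))$. A dot denotes differentiation in $x$, and $\phi$ is the standard normal density. For finite words in the labels, define the entire functions
\[
I_\emptyset=1,\qquad I_{\ell w}(x)=\int_0^x\dot\Phi_\ell(s)I_w(s)\,ds,
\]
and let $\mathcal A$ be their real linear span.

\begin{lem}\label{lem:der}
The space $\mathcal A$ is closed under products, and there are linear maps $\partial_\ell:\mathcal A\to\mathcal A$ with the following properties.
\begin{enumerate}
\item[(a)] If $\dot f=\sum_\ell\dot\Phi_\ell f_\ell$ is a finite sum over distinct labels with $f_\ell\in\mathcal A$, then $f\in\mathcal A$ and $\partial_\ell f=f_\ell$.
\item[(b)] $\partial_\ell(fg)=f\,\partial_\ell g+g\,\partial_\ell f$.
\end{enumerate}
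\end{lem}

\begin{proof}
Let $\mathbb F$ be the field generated over $\mathbb R$ by $x$ and the functions $\phi(\ell(x))$. It is closed under differentiation. Keeping the dominant terms of the numerator and denominator, each nonzero element has the form
\begin{equation}
r(x)e^{q(x)}\{1+O(e^{-\varepsilon x})\},\qquad x\to\infty,\label{eq:form}
\end{equation}
with $r$ rational, $q$ a polynomial satisfying $q(0)=0$, and $\varepsilon>0$.

We first show that no nontrivial real combination $\sum c_\ell\Phi_\ell$ lies in $\mathbb F$. If one did, so would $\sum c_\ell(1-\Phi_\ell)$. This function equals $c_{\ell^*}(1-\Phi_{\ell^*})\{1+O(e^{-\varepsilon x})\}$, where $\ell^*$ is the eventually smallest label with a nonzero coefficient. So the Mills ratio $\{1-\Phi(u)\}/\phi(u)$ at $u=\ell^*(x)$ has the form \eqref{eq:form}. It is asymptotic to $1/u$, which forces $q=0$. Its asymptotic series in $1/u$ is then that of a rational function, and so converges for large $u$. But this series is $\sum_k(-1)^k(2k-1)!!\,u^{-2k-1}$, which diverges.

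Next we show that the $I_w$ are linearly independent over $\mathbb F$. Otherwise, among the nontrivial relations $\sum f_wI_w=0$, choose one whose maximal word length $n$ is smallest, and subject to this, one with the fewest words of length $n$. Clearly $n\ge1$. Normalize so that $f_{\ell_0w_0}=1$ for some word $\ell_0w_0$ of length $n$. Differentiation gives a relation with coefficients $\dot f_w+\sum_\ell\dot\Phi_\ell f_{\ell w}$. It has fewer words of length $n$, so it is trivial. Therefore the $f_w$ of length $n$ are constants, and $\sum_\ell f_{\ell w_0}\Phi_\ell$ differs from $-f_{w_0}\in\mathbb F$ by a constant. This contradicts the previous paragraph.

We may now define $\partial_\ell I_\emptyset=0$ and $\partial_\ell I_{\tilde\ell w}=\mathbf 1(\tilde\ell=\ell)I_w$. Property (a) follows by integrating from $0$ to $x$. Closure under products follows from (a) and the ordinary product rule, by induction on total word length. Finally, (b) follows from (a) applied to $fg$.
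\end{proof}

A linear map satisfying (b) is called a \emph{derivation}. The commutator of two derivations is again a derivation.

\subsection{Cells and faces}\label{app:faces}

Let $V$ be a finite index set and let $\bm W\sim N(\bm m,\bm\Sigma)$ on $\mathbb R^V$, where $\bm m=x\bm\beta$ and $\bm\Sigma$ is positive definite. Put $\bm\Theta=\bm\Sigma^{-1}$ and $\|\bm w\|^2=\bm w'\bm\Theta\bm w$. Each coordinate axis is partitioned, up to a null set, into at least two and at most countably many intervals of positive length. A \emph{cell} $y=(y_j)_{j\in V}$ is a product of such intervals, and $P(y)=\Pr(\bm W\in y)>0$ is regarded as a function of $x$. A coordinate $j$ with exactly two intervals is called \emph{binary}, and $y^j$ denotes the cell obtained from $y$ by switching its $j$th interval.

A \emph{face} is a pair $F=(J,\bm t)$ with $J\subseteq V$ and $\bm t\in\mathbb R^J$. Its \emph{size} is $|J|$, and its \emph{energy} is the polynomial
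\[
\mathcal E_F(x)=(\bm t-x\bm\beta_J)'\bm\Sigma_{JJ}^{-1}(\bm t-x\bm\beta_J).
\]
Let $\bm\lambda^J$ be $\bm\Sigma_{JJ}^{-1}\bm\beta_J$, extended by zeros outside $J$. The conditional mean $\bm m^F$ of $\bm W$ given $\bm W_J=\bm t$ is affine in $x$, with slope $\bm\beta^J=\bm\beta-\bm\Sigma\bm\lambda^J$. For $j\notin J$, let $s_{j|J}$ be the conditional standard deviation of $W_j$. If $\beta^J_j\ne0$ and $\tau\in\mathbb R$, define the label
\[
\ell_{F,j,\tau}=\sgn(\beta^J_j)\,(m^F_j-\tau)/s_{j|J}.
\]
Writing $F+(j,\tau)$ for the face that also fixes $W_j=\tau$, we have $\mathcal E_{F+(j,\tau)}=\mathcal E_F+\ell_{F,j,\tau}^2$.

Let $e(y_j,\tau)$ be $1$ if $\tau$ is the lower endpoint of $y_j$, $-1$ if it is the upper endpoint, and $0$ otherwise. With $-J$ denoting $V\setminus J$, define
\[
H_F(y_{-J})=\Pr(\bm W_{-J}\in y_{-J}\mid\bm W_J=\bm t),\qquad
P_F(y)=H_F(y_{-J})\prod_{j\in J}e(y_j,t_j).
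\]
Thus $H_F$ is a probability mass function (equal to $1$ if $J=V$), $P_\emptyset=P$, and $\sum_y|P_F(y)|\le2^{|J|}$. Differentiating the probability of a box with respect to the mean gives
\[
\dot P_F(y)=\sum_{j\notin J:\ \beta^J_j\ne0}\ \sum_{\tau}\sgn(\beta^J_j)\,\dot\Phi_{\ell_{F,j,\tau}}\,P_{F+(j,\tau)}(y),
\]
where only the finite endpoints $\tau$ of $y_j$ contribute. By Lemma \ref{lem:der} and downward induction on $|J|$, each $P_F(y)$ lies in $\mathcal A$, and
\begin{equation}
\partial_\ell P_F=\sum_{(j,\tau):\ \ell_{F,j,\tau}=\ell}\sgn(\beta^J_j)\,P_{F+(j,\tau)}.\label{eq:step}
\end{equation}
For each $j$ at most one $\tau$ occurs in \eqref{eq:step}, and the pairs that occur do not depend on the cell. Consequently $\partial_{\ell_k}\cdots\partial_{\ell_1}P$ is a finite integer combination of the $P_F$, over faces of size $k$ and energy $\ell_1^2+\dots+\ell_k^2$.

\subsection{Isolating one face}

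Call $F=(J,\bm t)$ \emph{regular} if, for each $j\in J$, we have $\lambda^J_j\ne0$ and $t_j$ is an endpoint of an interval $y^\circ_j$ of the $j$th partition on which $\lambda^J_j(w_j-t_j)\le0$. If $\lambda^J_j\neq0$ for all $j\in J$, then some $\bm t$ makes $(J,\bm t)$ regular. This is because every partition has an interval with a finite upper endpoint and an interval with a finite lower endpoint.

We need one elementary fact. Suppose $\bm W$ is conditioned to lie in a closed convex set with nonempty interior, and $\bm w^*$ is the point of that set closest to $\bm m$ in the norm $\|\cdot\|$. Then
\begin{equation}
\|\bm W-\bm w^*\|^2\text{ is stochastically at most }\chi^2_{|V|}.\label{eq:chi}
\end{equation}
Indeed, along each ray from $\bm w^*$ into the set, the density of the radius $r$ is $r^{|V|-1}e^{-r^2/2}$ times a nonincreasing function.

\begin{lem}\label{lem:iso}
Let $F=(J,\bm t)$ be regular. Let $Q=\sum_{\tilde F} n_{\tilde F}P_{\tilde F}$ be a finite combination, with constant coefficients, of faces having the same size and energy as $F$. There is a $c>0$ such that, with $H_F$-probability tending to one as $x\to\infty$, the cell $y=(y^\circ_J,y_{-J})$ satisfies:
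\begin{enumerate}
\item[(i)] $|Q(y)-n_FP_F(y)|\le e^{-cx^2}H_F(y_{-J})$;
\item[(ii)] $|Q(\tilde y)|\le xH_F(y_{-J})$ for every cell $\tilde y$ that agrees with $y$ outside $J$;
\item[(iii)] the closure of $y$ contains a point $\bm w^0$ with $\bm w^0_J=\bm t$ and $\|\bm w^0-\bm m^F\|\le\sqrt x$;
\item[(iv)] $P(y)\le e^{-cx^2}P(y^j)$ for every binary $j\in J$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\bm\lambda=\bm\lambda^J$. For (i), consider a face $\tilde F=(\tilde J,\tilde{\bm t})\ne F$ in the sum.

Suppose first that $\tilde J=J$. Equality of the linear terms of the energies gives $\sum_{j\in J}\lambda_j(\tilde t_j-t_j)=0$. If $P_{\tilde F}$ were nonzero at a cell with $y_J=y_J^\circ$, each $\tilde t_j$ would be an endpoint of $y_j^\circ$. Every term of the sum would then be nonpositive, forcing $\tilde{\bm t}=\bm t$. So $P_{\tilde F}$ vanishes on these cells.

Suppose next that $\tilde J\ne J$, and write $\tilde{\bm\lambda}=\bm\lambda^{\tilde J}$. Since $|\tilde J|=|J|$ and $\bm\lambda$ has support exactly $J$, we have $\tilde{\bm\lambda}\ne\bm\lambda$. Equality of the quadratic terms of the energies gives $\bm\lambda'\bm\Sigma\bm\lambda=\tilde{\bm\lambda}'\bm\Sigma\tilde{\bm\lambda}$. Given $\bm W_{\tilde J}=\tilde{\bm t}$, the variable $\bm\lambda'\bm W$ has constant variance, and its mean has slope
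\[
\bm\lambda'\bm\beta^{\tilde J}=\bm\lambda'\bm\Sigma\bm\lambda-\bm\lambda'\bm\Sigma\tilde{\bm\lambda}
=\tfrac12(\bm\lambda-\tilde{\bm\lambda})'\bm\Sigma(\bm\lambda-\tilde{\bm\lambda})>0 .
\]
On the closure of any cell with $y_J=y_J^\circ$ we have $\bm\lambda'\bm w\le\bm\lambda_J'\bm t$. By the Gaussian tail bound, the total mass of $|P_{\tilde F}|$ on these cells is exponentially small in $x^2$.

Hence $\sum_{y_{-J}}|Q(y)-n_FP_F(y)|\le e^{-2cx^2}$ for some $c>0$ and all large $x$. By Markov's inequality, (i) fails with $H_F$-probability at most $e^{-cx^2}$. Likewise $\sum_{\tilde y}|Q(\tilde y)|$ is bounded in $x$, so (ii) fails with probability $O(1/x)$. Property (iii) has probability tending to one because the conditional law of $\bm W-\bm m^F$ does not depend on $x$.

It remains to deduce (iv) from (iii). The vector $\bm g=\bm\Theta(\bm m^F-\bm m)$ is supported on $J$ and equals $-x\bm\lambda+O(1)$. We have
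\[
\|\bm w-\bm m\|^2=\|\bm m^F-\bm m\|^2+2\sum_{j\in J}g_j(w_j-t_j)+\|\bm w-\bm m^F\|^2 .
\]
For large $x$ the middle term is nonnegative on the closure of $y$, and it vanishes at $\bm w^0$. So the point of this closure nearest to $\bm m$ lies within $\sqrt x$ of $\bm m^F$. By \eqref{eq:chi}, for large $x$ at least half of $P(y)$ comes from points with $\|\bm w-\bm m^F\|\le2\sqrt x$. At these points
\[
w_j-t_j=O(\sqrt x),\qquad\{\bm\Theta(\bm w-\bm m)\}_j=-x\lambda_j+O(\sqrt x).
\]
Adding $x\lambda_j/\theta_{jj}$ to $w_j$ moves them into $y^j$ and preserves volume. It increases the log density by $x^2\lambda_j^2/(2\theta_{jj})+O(x^{3/2})$. These estimates are uniform in $y$, and they give (iv) after decreasing $c$.
\end{proof}

In the proofs below we replace one or both of $Y_a,Y_b$ by indicators. For any $v$ with $0<F_j(v)<1$, we have $\ind{Y_j>v}=\ind{Z_j>t_j}$, where $t_j=\Phi^{-1}(F_j(v))$. Conditional independence passes to such indicators. We also use the following observation. Suppose $A\cup B\cup D$ is split into two blocks, containing $A$ and $B$ respectively, whose latent variables are independent given $\bm Z_K$. Then $\bm Y_A\id\bm Y_B\mid\bm Y_S$, because conditioning on $\bm Y_D$ restricts each block separately.

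\section{Proof of Theorem \ref{thm:cont}}\label{app:cont}

\begin{proof}
If $a$ and $b$ lie in different components, the observation just made gives conditional independence.

Suppose instead that they are connected and that $Y_a\id Y_b\mid\bm Y_S$. Replace $Y_b$ by an indicator. Take $V=\{b\}\cup D$, and let $\bm W$ have the law of $\bm Z_V$ given $Z_a=x$ and $\bm Z_K=\bm0$. Conditional cell probabilities are positive and continuous in $(Z_a,\bm Z_K)$. The independence therefore implies that, for each cell $y$, there is a constant $\omega_y>0$ with
\begin{equation}
P(y)=\omega_yP(y^b)\quad\text{for all }x.\label{eq:lin}
\end{equation}

Let $a,j_1,\dots,j_k=b$ be a shortest path, and put $J_i=\{j_1,\dots,j_i\}$ and $J=J_k$. Since the path has no chords, only the first entry of $\bm\beta_J$ is nonzero, and $\bm\Sigma_{JJ}$ is tridiagonal with nonzero entries next to the diagonal. By the cofactor formula, the inverse of such a positive definite matrix has no zero in its first column. So $\bm\lambda^{J_i}$ has no zero entry on $J_i$, for each $i$. It follows that, among the indices $j\in J\setminus J_i$, the slope $\beta^{J_i}_j$ is nonzero exactly when $j=j_{i+1}$.

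Choose $\bm t$ so that $F=(J,\bm t)$ is regular. Let $\ell_1,\dots,\ell_k$ be the labels obtained by fixing its coordinates in the order $j_1,\dots,j_k$, and put $Q=\partial_{\ell_k}\cdots\partial_{\ell_1}P$. No other ordering of $J$ can occur in \eqref{eq:step}, so $n_F=\pm1$. Applying the same operators to \eqref{eq:lin} gives $Q(y)=\omega_yQ(y^b)$.

For large $x$, take a cell satisfying the conclusions of Lemma \ref{lem:iso}. Parts (i) and (ii) give $\omega_y\ge1/(2x)$, while (iv) gives $\omega_y\le e^{-cx^2}$. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:bin}}\label{app:bin}

\begin{proof}
Suppose that $Y_a\id Y_b\mid\bm Y_S$, and replace $Y_a$ and $Y_b$ by indicators with cutpoints $t_a,t_b$. Take $V=\{a,b\}\cup D$, and let $\bm W$ have the law of $\bm Z_V$ given $\bm Z_K=x\bm z$, where $\bm z$ is a fixed vector. By continuity in $\bm Z_K$,
\begin{equation}
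P(y)P(y^{ab})=P(y^a)P(y^b)\label{eq:quad}
\end{equation}
for all cells and all $x$, where $y^{ab}=(y^a)^b$. Let $L$ be any derivation of $\mathcal A$ and put $Q=LP$. Applying $L$ to \eqref{eq:quad} and dividing by \eqref{eq:quad} gives
\begin{equation}
\frac{Q(y)}{P(y)}+\frac{Q(y^{ab})}{P(y^{ab})}=\frac{Q(y^a)}{P(y^a)}+\frac{Q(y^b)}{P(y^b)}.\label{eq:tan}
\end{equation}

The four standardized slopes
\[
u_1=\frac{\beta_a}{s_{a|\emptyset}},\qquad u_2=\frac{\beta^{\{a\}}_b}{s_{b|\{a\}}},\qquad
v_1=\frac{\beta_b}{s_{b|\emptyset}},\qquad v_2=\frac{\beta^{\{b\}}_a}{s_{a|\{b\}}}
\]
are linear functions of $\bm z$. None is identically zero, because the last four statements in \eqref{eq:five} fail. Choose $\bm z$ so that all four are nonzero. With $J=\{a,b\}$ we have $\lambda^J_a=v_2/s_{a|\{b\}}$ and $\lambda^J_b=u_2/s_{b|\{a\}}$, so the face $F=(J,(t_a,t_b))$ is regular.

We now find a derivation in which $P_F$ appears. Let $\rho=\Corr(W_a,W_b)$, which is nonzero because the first statement in \eqref{eq:five} fails. Then $u_2=(v_1-\rho u_1)/\sqrt{1-\rho^2}$ and $v_2=(u_1-\rho v_1)/\sqrt{1-\rho^2}$. For the complex numbers $u=u_1+iu_2$ and $v=v_1+iv_2$, multiplying out gives
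\[
uv=|u|^2\bigl(\rho+i\sqrt{1-\rho^2}\bigr).
\]
Since $0<|\rho|<1$,
\begin{equation}
u^2v^2\notin\mathbb R.\label{eq:nonreal}
\end{equation}

There are two ways of reaching $F$ in \eqref{eq:step}. Fixing $a$ and then $b$ gives labels $(\ell_1,\ell_2)$, with slopes $|u_1|,|u_2|$, and the sign $\sgn(u_1u_2)$. Fixing $b$ and then $a$ gives labels $(\ell_3,\ell_4)$, with slopes $|v_1|,|v_2|$, and the sign $\sgn(v_1v_2)$. If $\ell_1=\ell_2$ and $\ell_3=\ell_4$, then $u^2$ and $v^2$ are both purely imaginary, contrary to \eqref{eq:nonreal}. Exchanging $a$ and $b$ if necessary, assume that $\ell_1\ne\ell_2$, and take
\[
L=\partial_{\ell_2}\partial_{\ell_1}-\partial_{\ell_1}\partial_{\ell_2}.
\]
Then $Q=LP$ is a finite combination of faces of size two and energy $\ell_1^2+\ell_2^2=\mathcal E_F$, and
\[
n_F=\sgn(u_1u_2)+\sgn(v_1v_2)\bigl\{\ind{\ell_3=\ell_1,\ \ell_4=\ell_2}-\ind{\ell_3=\ell_2,\ \ell_4=\ell_1}\bigr\}.
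\]
If $n_F=0$, one of the two indicators equals one. In the first case $v^2=\bar u^2$, and in the second $v^2=-\bar u^2$. Both contradict \eqref{eq:nonreal}, so $|n_F|\ge1$.

For large $x$, take a cell $y$ satisfying the conclusions of Lemma \ref{lem:iso}, and put $H=H_F(y_{-J})>0$. By (iv) and \eqref{eq:quad}, each of $P(y^a)$, $P(y^b)$ and $P(y^{ab})$ is at least $e^{cx^2}P(y)$. Multiplying \eqref{eq:tan} by $P(y)$ and using (ii) gives $|Q(y)|\le3xe^{-cx^2}H$. But (i) gives $|Q(y)|\ge H/2$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
The components of $\G$ with $K$ removed are independent given $\bm Z_K$. So if $K$ separates $A$ from $B$, the observation at the end of Appendix \ref{app:prelim} gives $\bm Y_A\id\bm Y_B\mid\bm Y_S$.

Suppose that $K$ does not separate $A$ from $B$. It suffices to find $a\in A$ and $b\in B$ with $Y_a$ and $Y_b$ dependent given $\bm Y_S$. Connectedness and faithfulness imply that every entry of $\bm C$ is nonzero. If $K$ is empty, then $A\cup B$ contains a continuous variable, and Theorem \ref{thm:cont} applies.

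Now let $K$ be nonempty, and choose $a\in A$ and $b\in B$ not separated by $K$. The first three statements in \eqref{eq:five} fail. If the last two also fail, Theorem \ref{thm:bin} applies. By symmetry, the only remaining case is $Z_b\id\bm Z_K\mid Z_a$.

In this case faithfulness implies that $a$ separates $b$ from $K$. Let $D_2$ be the part of $D$ in the component of $b$ after $a$ is removed from $\G$, and let $D_1=D\setminus D_2$. Then
\begin{equation}
(Z_b,\bm Z_{D_2})\id(\bm Z_K,\bm Z_{D_1})\mid Z_a.\label{eq:cut}
\end{equation}
Suppose that $Y_a\id Y_b\mid\bm Y_S$. Use the setting of Appendix \ref{app:bin}, now choosing $\bm z$ only so that $\beta_a\ne0$. Identity \eqref{eq:tan} still holds for every derivation.

Since $c_{ab}\ne0$, Theorem \ref{thm:cont} shows that $Z_a$ and $\ind{Z_b>t_b}$ are dependent given $\bm Y_{D_2}$. So we can fix a cell $y_{D_2}$ for which the bounded real analytic function
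\[
h(w)=\Pr(Z_b>t_b\mid Z_a=w,\ \bm Z_{D_2}\in y_{D_2})
\]
is not constant. We will estimate a conditional mean of $h(W_a)$ in two incompatible ways.

The face $F=(\{a\},t_a)$ is regular, with $\lambda=\beta_a/\sigma_{aa}\neq0$. Let $\ell=\ell_{\emptyset,a,t_a}$ and $Q=\partial_\ell P$, so that $n_F=\pm1$. By \eqref{eq:cut}, under $H_F$ the coordinates in $\{b\}\cup D_2$ are independent of those in $D_1$, and their law does not depend on $x$. Hence for each large $x$ there is a cell $y_{D_1}$ such that both
\[
y=\bigl(y_a^\circ,\,(t_b,\infty),\,y_{D_1},\,y_{D_2}\bigr)\quad\text{and}\quad y^b
\]
satisfy the conclusions of Lemma \ref{lem:iso}. Let $H_1$ and $H_0$ be their respective $H_F$-probabilities, so that $H_1/(H_0+H_1)=h(t_a)$. By (i), (ii) and (iv),
\[
\frac{Q(y)}{P(y)}-\frac{Q(y^a)}{P(y^a)}=\pm\frac{H_1}{P(y)}\{1+O(xe^{-cx^2})\}.
\]
The same formula holds, with the same sign, for $y^b$ and $H_0$. The two left sides are equal by \eqref{eq:tan}. Using \eqref{eq:cut} again, we obtain
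\begin{equation}
E\{h(W_a)\mid W_a\in y_a^\circ,\ \bm W_D\in y_D\}=\frac{P(y)}{P(y)+P(y^b)}=h(t_a)+O(xe^{-cx^2}).\label{eq:flat}
\end{equation}

Under the conditioning in \eqref{eq:flat}, write $W_a=t_a-\sgn(\lambda)\xi$, and let $e^{-\psi(\xi)}$ be the density of $\xi\ge0$. Marginals of log-concave densities are log-concave \citep{prekopa}, so $\psi''\ge0$. Differentiation under the integral shows that $\psi''$ is $\theta_{aa}$ minus a variance, so $\psi''\le\theta_{aa}$. It also gives
\[
\psi'(0)=-\sgn(\lambda)\,E\bigl[\{\bm\Theta(\bm W-\bm m)\}_a\mid W_a=t_a,\ \bm W_D\in y_D\bigr]=|\lambda|x+O(\sqrt x).
\]
For the last step, $\{\bm\Theta(\bm m^F-\bm m)\}_a=-x\lambda+O(1)$, and the conditional mean of $\|\bm W-\bm m^F\|$ is $O(\sqrt x)$. The latter follows from (iii) and from \eqref{eq:chi} applied within the hyperplane $w_a=t_a$.

It follows that $\exp\{\psi(0)-\psi(s/x)\}$ tends to $e^{-|\lambda|s}$, and is bounded by $e^{-|\lambda|s/2}$ for large $x$. Thus every moment of $x\xi$ converges to that of an exponential variable with rate $|\lambda|$. Since $h$ is bounded, analytic and nonconstant, there are $k\ge1$ and $\alpha\ne0$ such that
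\[
h(t_a-\sgn(\lambda)\xi)=h(t_a)+\alpha\xi^k+O(\xi^{k+1})
\]
uniformly in $\xi\ge0$. The left side of \eqref{eq:flat} is therefore $h(t_a)+\alpha k!\,(|\lambda|x)^{-k}\{1+o(1)\}$. This contradicts \eqref{eq:flat}.
\end{proof}

\section{Proof of Theorem \ref{thm:cheb}}\label{app:cheb}

We use the following identity of \citet{helffer}.

\begin{hs}
Let $U$ be smooth on $\mathbb R^n$, with uniformly positive definite Hessian and bounded derivatives of every order at least two. Let $\nu$ be the probability measure with density proportional to $e^{-U}$, and let $\mathcal L=-\Delta+\nabla U\cdot\nabla$ be the associated nonnegative self-adjoint operator on $L^2(\nu)$. For bounded smooth $f,g$ with bounded derivatives,
\[
\Cov_\nu(f,g)=\langle\nabla f,(\mathcal L+\nabla^2U)^{-1}\nabla g\rangle,
\]
where the inner product is that of $L^2(\nu;\mathbb R^n)$ and $\mathcal L$ acts on each component.
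\end{hs}

\begin{proof}[Proof of Theorem \ref{thm:cheb}]
Rescale $\bm Z$ to have covariance $\bm\Omega$. Given $\bm Y_S$, the coordinates outside $K$ follow a Gaussian law restricted to a box. Its precision matrix $\bm\Theta$ is a principal submatrix of $\bm\Omega^{-1}$, so $\alpha\bm I\le\bm\Theta\le\kappa\alpha\bm I$ for some $\alpha>0$.

First replace the indicator of the box by $\exp\{-\sum_jU_j(z_j)\}$, where the $U_j$ are smooth and convex, with compactly supported second derivatives. Let $\nu$ be the resulting law. The operator
\[
\mathcal B=\{\mathcal L+\diag(U_j'')+\alpha\}^{-1/2}
\]
acts on each component separately and has norm at most $\alpha^{-1/2}$. Hence
\[
\mathcal M=\bm I+\mathcal B(\bm\Theta-\alpha\bm I)\mathcal B
\]
is self-adjoint with spectrum in $[1,\kappa]$. Its $(j,j')$ block vanishes unless $j=j'$ or $\theta_{jj'}\ne0$. Moreover, $\{\mathcal L+\diag(U_j'')+\bm\Theta\}^{-1}=\mathcal B\mathcal M^{-1}\mathcal B$.

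Let $f$ and $g$ be smooth compactly supported functions of $\bm z_A$ and $\bm z_B$, and put $\bm u=\mathcal B\nabla f$ and $\bm v=\mathcal B\nabla g$. Their components vanish outside $A$ and $B$ respectively. The covariance formula gives
\[
\Cov_\nu(f,g)=\langle\bm u,\mathcal M^{-1}\bm v\rangle,\quad
\Var_\nu(f)=\langle\bm u,\mathcal M^{-1}\bm u\rangle,\quad
\Var_\nu(g)=\langle\bm v,\mathcal M^{-1}\bm v\rangle.
\]
The hypothesis on paths implies that $\langle\bm u,\mathcal M^i\bm v\rangle=0$ for $0\le i<d$. Let
\[
q(t)=T_d\left(\frac{\kappa+1-2t}{\kappa-1}\right)\Big/T_d\left(\frac{\kappa+1}{\kappa-1}\right).
\]
Since $q(0)=1$, the function $\{1-q(t)\}/t$ is a polynomial of degree $d-1$. Therefore
\[
|\Cov_\nu(f,g)|=|\langle\mathcal M^{-1/2}\bm u,\ q(\mathcal M)\mathcal M^{-1/2}\bm v\rangle|
\le\max_{[1,\kappa]}|q|\ \{\Var_\nu(f)\Var_\nu(g)\}^{1/2}.
\]
The maximum equals the right side of \eqref{eq:cheb}.

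Finally, choose each $U_j$ to vanish on the closure of the $j$th side of the box and to be positive elsewhere, and multiply it by a constant tending to infinity. Then $\nu$ converges in total variation to the conditional law, so the inequality passes to the limit. It extends to all square integrable functions of $\bm Z_A$ and $\bm Z_B$ by density, and these include the functions of $\bm Y_A$ and $\bm Y_B$. Sharpness was shown in Section \ref{sec:ex3}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chen(1977)]{chen}
Chen, K.-T. (1977). Iterated path integrals. \emph{Bulletin of the American Mathematical Society}, 83:831--879.

\bibitem[Demko et~al.(1984)]{demko}
Demko, S., Moss, W.~F., and Smith, P.~W. (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation}, 43:491--499.

\bibitem[Deneufch\^atel et~al.(2011)]{deneufchatel}
Deneufch\^atel, M., Duchamp, G.~H.~E., Hoang Ngoc Minh, V., and Solomon, A.~I. (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. In \emph{Algebraic Informatics}, Lecture Notes in Computer Science 6742, 127--139.

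\bibitem[Dobra and Lenkoski(2011)]{dobra}
Dobra, A. and Lenkoski, A. (2011). Copula Gaussian graphical models and their application to modeling functional disability data. \emph{Annals of Applied Statistics}, 5:969--993.

\bibitem[Eaton(1976)]{eaton}
Eaton, M.~L. (1976). A maximization problem and its application to canonical correlation. \emph{Journal of Multivariate Analysis}, 6:422--425.

\bibitem[Fallat et~al.(2017)]{fallat}
Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N., and Zwiernik, P. (2017). Total positivity in Markov structures. \emph{Annals of Statistics}, 45:1152--1184.

\bibitem[Fan et~al.(2017)]{fan}
Fan, J., Liu, H., Ning, Y., and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. \emph{Journal of the Royal Statistical Society, Series B}, 79:405--421.

\bibitem[G\"obler et~al.(2022)]{gobler}
G\"obler, K., Miloschewski, A., Drton, M., and Mukherjee, S. (2022). High-dimensional undirected graphical models for arbitrary mixed data. arXiv:2211.11700.

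\bibitem[Helffer and Sj\"ostrand(1994)]{helffer}
Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. \emph{Journal of Statistical Physics}, 74:349--409.

\bibitem[Hoff(2007)]{hoff}
Hoff, P.~D. (2007). Extending the rank likelihood for semiparametric copula estimation. \emph{Annals of Applied Statistics}, 1:265--283.

\bibitem[Levine et~al.(2019)]{levine}
Levine, M., Richards, D., and Su, J. (2019). Independence properties of the truncated multivariate elliptical distributions. arXiv:1904.06412.

\bibitem[Ln\v{e}ni\v{c}ka and Mat\'u\v{s}(2007)]{lnenicka}
Ln\v{e}ni\v{c}ka, R. and Mat\'u\v{s}, F. (2007). On Gaussian conditional independence structures. \emph{Kybernetika}, 43:327--342.

\bibitem[Murray et~al.(2013)]{murray}
Murray, J.~S., Dunson, D.~B., Carin, L., and Lucas, J.~E. (2013). Bayesian Gaussian copula factor models for mixed data. \emph{Journal of the American Statistical Association}, 108:656--665. arXiv:1111.0317.

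\bibitem[Pitt et~al.(2006)]{pitt}
Pitt, M., Chan, D., and Kohn, R. (2006). Efficient Bayesian inference for Gaussian copula regression models. \emph{Biometrika}, 93:537--554.

\bibitem[Pr\'ekopa(1973)]{prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343.

\bibitem[Slud(1989)]{slud}
Slud, E. (1989). Clipped Gaussian processes are never M-step Markov. \emph{Journal of Multivariate Analysis}, 29:1--14.

\bibitem[Sun et~al.(2024)]{sun}
Sun, B., Yao, Y., Hao, G.-Y., Qiu, Y., and Zhang, K. (2024). A conditional independence test in the presence of discretization. arXiv:2404.17644.

\end{thebibliography}

\end{document}
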